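\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Ren}{\mathsf{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{The exact error exponent of stability selection\\ with disjoint subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beinrucker, Dogan and Blanchard showed that the error rates of stability selection with $L$ disjoint subsamples decay exponentially in $L$. Their exponent is that of a binomial tail and does not depend on the number $T$ of repetitions. We determine the true exponent for every base method and every data distribution. It is given by a variational formula involving the R\'enyi divergence of order $T/(T-1)$, and the matching upper and lower bounds are uniform in the base method, the distribution, the subsample size and $T$. For a black-box base method we also prove an explicit finite-sample bound. Its exponent is strictly larger than the binomial one whenever there are at least two repetitions and at least two observations per subsample. Finally, we compute the optimal black-box exponent in two regimes.
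\end{abstract}

\section{Introduction}

\subsection{Motivation}

Stability selection \cite{MB} runs a base selection method on many subsamples and keeps the covariates that are chosen often. In the version of Beinrucker, Dogan and Blanchard \cite{BDB}, the data are split into $L$ disjoint subsamples, the split is repeated $T$ times, and a covariate is kept if its selection frequency reaches $\tau$. Their main theorem concerns covariates whose base selection probability is at most $\theta<\tau$. Such a covariate is kept with probability at most $\exp(-LD(\tau,\theta))$, up to a factor polynomial in $L$. Here $D$ is the Kullback--Leibler divergence between Bernoulli laws.

A single split already achieves this exponent. The theorem therefore does not say what is gained by the other $T-1$ splits, or which properties of the base method determine the gain.

\subsection{Contributions}

We answer both questions by finding the exponent of the error probability itself. The main difficulty is uniformity. The base method and the distribution are arbitrary, and the subsample size $m$ may be far larger than $L$, so a large deviation principle for a fixed statistic does not apply.

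We then return to the setting of \cite{BDB}, where only the base selection probability is known, and improve the exponent there as well.

\subsection{Overview of results}

Let $P$ be the law of each of the $N$ observations. Let $p(M)$ be the probability that the base method selects a given covariate when the observations have law $M$. Theorem~\ref{th:main} shows that the exponent for this covariate is
\[
\inf_M\Big\{\frac NL\,\Ren_{T/(T-1)}(M\|P)+T\,D_+(\tau,p(M))\Big\},
\]
where $\Ren_\alpha$ is the R\'enyi divergence and $D_+$ is the one-sided version of $D$. The lower bound on the probability holds for all $L$. The upper bound holds for $L$ above a threshold that depends only on the accuracy required and on a cap on the exponent.

Theorem~\ref{th:finite} is an explicit black-box bound, valid for all $L\ge3$, whose exponent exceeds $D(\tau,\theta)$ for all $m,T\ge2$. Theorem~\ref{th:worst} evaluates the optimal black-box exponent for $\theta\ge1/2$, and up to $o(1)$ as $\theta\to0$.

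\subsection{Organization of the paper}

Section 2 fixes the setting and reviews related results. Section 3 states and interprets the theorems, and Section 4 discusses their limits. The proofs are in the appendix.

\section{Methods}

\subsection{Description of the algorithm}

The observations $Z_i=(X^{(i)},Y^{(i)})$, $i=1,\dots,N$, are i.i.d.\ with law $P$ on a standard Borel space $\mathcal Z$. Let $2\le L\le N$ and $m=\lfloor N/L\rfloor$. For $t=1,\dots,T$, independently of each other and of the data, we draw uniformly $L$ disjoint $m$-subsets $C(1,t),\dots,C(L,t)$ of $\{1,\dots,N\}$. The selection frequency of covariate $d$ and the final selection are
\[
\Pi(d)=\frac1{TL}\sum_{t=1}^T\sum_{\ell=1}^L\mathbf 1\{d\in S^{\rm base}(Z_{C(\ell,t)})\},
\qquad S^{SFS}_{L,\tau}=\{d:\Pi(d)\ge\tau\}.
\]
As in \cite[Theorem 1]{BDB}, each call of the base method sees all covariates. Let $S^{\rm base}_L$ be its output on $m$ i.i.d.\ observations, and put $p_L(d)=\PP[d\in S^{\rm base}_L]$ and $A_{\theta,L}=\{d:p_L(d)\le\theta\}$.

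\subsection{Comparison to previous work}

Write $D(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Extending the half-sample bounds of \cite{MB,SS}, Theorem 1 of \cite{BDB} gives, for $\theta<\tau$,
\begin{equation}\label{eq:old}
\frac{\E|S^{SFS}_{L,\tau}\cap A_{\theta,L}|}{|A_{\theta,L}|}
\le\min_{\lceil L\theta\rceil\le\ell_0\le\lceil L\tau\rceil}
\frac{L-\ell_0+1}{\tau L-\ell_0+1}\,e^{-LD(\ell_0/L,\theta)}.
\end{equation}
It also gives a version relative to the errors of the base method, and two counterparts for false negatives. Hoeffding's argument for U-statistics \cite{Ho} gives $e^{-LD(\tau,\theta)}$ without a prefactor. The methods of \cite{SSS,Be} sharpen this further; see also \cite{Ba}. All these bounds remain valid for $T=1$, when $L\Pi(d)$ is binomial, so none has an exponent above $D(\tau,\theta)$. Other refinements add distributional assumptions \cite{SS} or change the selection rule \cite{MM}.

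As $T\to\infty$, the frequency becomes a U-statistic. Large deviations for a fixed kernel were obtained in \cite{EL}. Deviation inequalities for kernels of growing order appear in \cite{Mi,MY}, where the aim is to show that the linear term dominates. For fixed $m$, fixed $T$ and a finite sample space, formula \eqref{eq:RQ} below is a Bethe functional of the kind known from annealed free energies of random regular factor graphs \cite{Mo}. We know of no earlier result that identifies the exponent uniformly in the kernel, its order and the distribution.

Our proofs borrow several ideas. Conditioning on a few coordinates to create near-independence is the pinning technique of \cite{Mon,RT}. Lemma~\ref{le:part} uses the random-order entropy argument of \cite{Ra}; for singleton cells its sharp form is in \cite{BC}. Theorem~\ref{th:finite} combines the factorial moments of \cite{SSS} with a recursion in the style of Moon and Moser \cite{MoMo}. That theorem and Theorem~\ref{th:worst}(i) rely on the recent extension \cite{Deg} of the Ahlswede--Katona theorem \cite{AK} to hypergraphs. Theorem~\ref{th:main} does not use it.

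\subsection{Base methods}

The base method is any measurable function of the subsample that does not depend on the order of the observations. For a fixed covariate $d$, it is described by the symmetric kernel
\[
h(z_1,\dots,z_m)=\mathbf 1\{d\in S^{\rm base}(z_1,\dots,z_m)\}.
\]
Every symmetric measurable $h:\mathcal Z^m\to\{0,1\}$ arises in this way. For a law $M$ on $\mathcal Z$ we put $p(M)=\int h\,dM^m$, so that $p(P)=p_L(d)$. We abbreviate $\Pi(d)$ to $\Pi$.

\section{Analysis}

We write $\KL$ for the Kullback--Leibler divergence and $H$ for the binary entropy. Let $D_+(a,b)$ equal $D(a,b)$ if $a>b$ and $0$ otherwise. For $T\ge2$ put
\[
\alpha=\frac T{T-1},\qquad
\Ren_\alpha(M\|P)=\frac1{\alpha-1}\log\int\Big(\frac{dM}{dP}\Big)^\alpha dP .
\]
The results are stated for false positives. Those for false negatives follow on replacing $(h,\tau,\theta)$ by $(1-h,1-\tau,1-\theta)$ and each set of covariates by its complement.

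\subsection{The exponent of a given base method}\label{se:given}

Define
\begin{equation}\label{eq:I}
I_T(\tau)=\inf_{M\ll P}\Big\{\frac NL\,\Ren_\alpha(M\|P)+T\,D_+(\tau,p(M))\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
For every $\eps>0$ and $B>0$ there is $L_0=L_0(\eps,B)$ with the following property. For all $L\ge L_0$, $N\ge L$, $T\ge2$ and $\tau\in(0,1)$, every law $P$, every base method and every covariate,
\begin{equation}\label{eq:upper}
\PP[\Pi\ge\tau]\le\exp\Big(-L\big[\min\{I_T(\tau-\eps),B\}-\eps\big]\Big).
\end{equation}
Conversely, for all $L\ge2$ and $0<\eps\le1-\tau$,
\begin{equation}\label{eq:lower}
\PP[\Pi>\tau]\ge\exp\Big(-\Big(1+\frac1{4L\eps^2}\Big)\big[L\,I_T(\tau+\eps)+\log2\big]\Big).
\end{equation}
\end{theorem}

Summing over $d\in A_{\theta,L}$ gives two-sided bounds on the expected number of false positives.

\medskip\noindent{\em Interpretation of the theorem.}
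A false positive can be caused by misleading data or by unlucky splits, and the two terms of \eqref{eq:I} balance these causes. When $N=Lm$, Lemma~\ref{le:id} gives the equivalent formula
\begin{equation}\label{eq:RQ}
I_T(\tau)=\inf\big\{\KL(R\|P^m)+(T-1)\KL(R\|Q^m)\big\}.
\end{equation}
The infimum is over laws $R$ on $\mathcal Z^m$ with $R(h=1)\ge\tau$ and laws $Q\ll P$. Minimising the first term alone gives the binomial exponent. Each further repetition adds the distance from $R$ to the nearest product law.

For every $N$ and $p=p_L(d)<\tau$, that lemma and the choice $M=P$ give
\[
D(\tau,p)\le I_T(\tau)\le T\,D(\tau,p).
\]
The left inequality is an equality when $N=L$. The right one becomes an equality as $m\to\infty$ if $h$ is the parity of $m$ fair bits. Indeed, if $M$ is Bernoulli$(q)$, then $|2p(M)-1|=|1-2q|^m$, while $m\Ren_\alpha(M\|P)\ge m(1-2q)^2/2$. So the exponent in \eqref{eq:old} can be too small by a factor arbitrarily close to $T$.

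\subsection{Black-box bounds}\label{se:black}

Let $J_{m,T}(\tau,\theta)$ be the infimum of $I_T(\tau)$, with $N/L=m$, over all $h$ and $P$ such that $p(P)\le\theta$. Because Theorem~\ref{th:main} is uniform, this is the best exponent that can replace $D(\tau,\theta)$ in \eqref{eq:old}.

\begin{corollary}\label{co:worst}
Fix $T\ge2$ and $0<\theta<\tau<1$. As $L\to\infty$, uniformly in $N$, $P$ and the base method,
\[
\E|S^{SFS}_{L,\tau}\cap A_{\theta,L}|\le|A_{\theta,L}|\,e^{-L(J_{m,T}(\tau,\theta)-o(1))}.
\]
If $N=Lm$, the supremum of $\E|S^{SFS}_{L,\tau}\cap A_{\theta,L}|/|A_{\theta,L}|$ over laws and base methods equals $e^{-L(J_{m,T}(\tau,\theta)+o(1))}$, uniformly in $m$.
\end{corollary}

The next bound has no unspecified constants. Put
\[
\beta_m(t)=m(t^{2-1/m}-t^2),\qquad t_m=\Big(1-\frac1{2m}\Big)^m,\qquad
v_m(t)=\beta_m\big(\max\{t,1-t,t_m\}\big),
\]
and
\[
G_m(u,\theta)=\int_\theta^u\Big[1-\exp\Big(-\int_s^u\frac{t\,dt}{v_m(t)}\Big)\Big]\frac{ds}s .
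\]

\begin{theorem}\label{th:finite}
Let $L\ge3$, $T\ge1$ and $0<\theta<\tau<1$, and define
\[
\mathcal B=\inf_{\theta<u\le\tau}\Big\{e^{-(L-2)G_m(u,\theta)}+e^{-LD(\tau,\theta)-\frac{T-1}2LD(\tau,u)}\Big\}.
\]
Then $\E|S^{SFS}_{L,\tau}\cap A_{\theta,L}|\le\mathcal B\,|A_{\theta,L}|$. If $\tau\ge\theta+1/L$, then also
\[
\E|S^{SFS}_{L,\tau}\cap A_{\theta,L}|\le\frac{\mathcal B}\theta\,\E|S^{\rm base}_L\cap A_{\theta,L}|.
\]
For $m\ge2$ and $\theta<u<1$ we have $G_m(u,\theta)>D(u,\theta)$.
\end{theorem}

\noindent{\em Comments on the bound.}
Let $m,T\ge2$ and take $u$ slightly below $\tau$. Both terms of $\mathcal B$ then have exponent larger than $D(\tau,\theta)$. Thus $\mathcal B$ improves on \eqref{eq:old}, and on every bound valid for a binomial variable, by a factor exponential in $L$. In particular $J_{m,T}(\tau,\theta)>D(\tau,\theta)$. Neither condition can be dropped, since $L\Pi$ is binomial if $T=1$ or $N=L$.

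\begin{theorem}\label{th:worst}
Let $m\ge1$, $T\ge2$ and $0<\theta<\tau<1$.
\begin{itemize}
\item[(i)] If $\theta\ge1/2$, then
\[
J_{m,T}(\tau,\theta)=\min_{\theta\le u\le\tau}\Big\{m\,\Ren_\alpha\big({\rm Ber}(u^{1/m})\,\|\,{\rm Ber}(\theta^{1/m})\big)+T\,D(\tau,u)\Big\}.
\]
\item[(ii)] As $\theta\to0$ with $m,T,\tau$ fixed,
\[
J_{m,T}(\tau,\theta)=D(\tau,\theta)+(T-1)\,c_m(\tau)+o(1),
\]
where
\[
c_m(\tau)=\min_{1\le k\le m}\Big\{mH\Big(\frac{k\tau}m\Big)-H(\tau)-\tau\log\binom mk\Big\}.
\]
This constant is positive for $m\ge2$.
\end{itemize}
\end{theorem}

\noindent{\em Interpretation of the theorem.}
Part (i) is mainly of use for false negatives, where it covers $\tau<\theta\le1/2$. Part (ii) concerns false positives among rarely selected covariates. There each additional repetition adds exactly $c_m(\tau)$ to the optimal exponent in the limit. The worst base methods select the covariate when the subsample contains at least $k$ observations from a rare set.

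\section{Discussion/Conclusion}

We have identified the error exponent of stability selection for every base method, and shown that repeating the split strictly improves the black-box exponent when $m\ge2$.

Some limits remain. Our proof of \eqref{eq:upper} has error terms of order $1/\log L$, so it yields a very large $L_0$. Thresholds should be calibrated with Theorem~\ref{th:finite}. For small $L$ the earlier bounds can be smaller than $\mathcal B$, and one should take the minimum. We also have no closed form for $J_{m,T}(\tau,\theta)$ at a fixed $\theta<1/2$.

\appendix
\section{Proofs of theoretical results}

\subsection{Proofs for Section \ref{se:given}}

Let $\PP$ be the law of the data $Z$ and the splits, and let $\QQ\ll\PP$. For random elements $A$ and $A'$ write
\[
\K(A\mid A')=\E_\QQ\,\KL(\QQ_{A\mid A'}\|\PP_{A\mid A'}),
\]
and write $\K(A)$ when there is no conditioning. Auxiliary random choices are made in the same way under both laws.

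We use the chain rule and data processing freely. If $A$ and $A''$ are $\PP$-independent given $A'$, convexity gives $\K(A\mid A')\le\K(A\mid A',A'')$. Hence $\K$ is superadditive over elements that are conditionally independent under $\PP$. Shearer's inequality says that if a random set $I$ contains each of $k$ coordinates with probability $\delta$, then $\E\,\KL(R_I\|P^I)\le\delta\,\KL(R\|P^k)$. Finally, for laws $\mu,\nu$ and an event $F$,
\begin{align}
\mu(F)\log(1/\nu(F))&\le\KL(\mu\|\nu)+\log2,\label{eq:transfer}\\
\mu(F)\,\KL(\mu(\cdot\mid F)\|\nu)&\le\KL(\mu\|\nu)+H(\mu(F)).\label{eq:cond}
\end{align}

\begin{fact}[Spectrum of the Kneser graph \cite{Lo}]\label{fa:kn}
Let $C,C'$ be uniformly random disjoint $k$-subsets of an $n$-set, with $n\ge2k$. Let $a=k/(n-k)$. Every function $\psi$ of a $k$-set has an orthogonal decomposition $\psi=\sum_{i=0}^k\psi_i$ such that
\[
\E\,\psi(C)\psi(C')=\sum_i(-1)^i\lambda_i\,\E\psi_i^2,\qquad
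\lambda_i=\binom ki\Big/\binom{n-k}i\le a^i .
\]
Here $\psi_0$ is the mean, and $\psi_1$ is the projection onto the functions $C\mapsto\sum_{j\in C}c_j$ with $\sum_jc_j=0$.
\end{fact}

\begin{lemma}\label{le:id}
Let $Q\ll P$, and let $M$ be the law with $dM/dP$ proportional to $(dQ/dP)^{1/\alpha}$. For every $k$ and every law $R$ on $\mathcal Z^k$,
\[
\KL(R\|P^k)+(T-1)\KL(R\|Q^k)=k\,\Ren_\alpha(M\|P)+T\,\KL(R\|M^k).
\]
Every $M$ with $\Ren_\alpha(M\|P)<\infty$ arises from some $Q$.
\end{lemma}

\begin{proof}
Write $dQ/dP=(z\,dM/dP)^\alpha$ with a constant $z$. Integrating against $P$ gives $-T\log z=\Ren_\alpha(M\|P)$. This relation also constructs $Q$ from $M$. If $R\not\ll M^k$, both sides of the identity are infinite. Otherwise integrate against $R$ the equality
\[
\log\frac{dR}{dP^k}+(T-1)\log\frac{dR}{dQ^k}=T\log\frac{dR}{dM^k}-Tk\log z.\qedhere
\]
\end{proof}

The minimum of $\KL(R\|M^m)$ subject to $R(h=1)\ge\tau$ is $D_+(\tau,p(M))$. When finite, it is attained by reweighting $M^m$ on $\{h=1\}$ and $\{h=0\}$. This proves \eqref{eq:RQ}.

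\begin{lemma}\label{le:part}
Let $\sigma=(C_c)_c$ be a random ordered partition of $\{1,\dots,N\}$ into cells of prescribed sizes, each at most $N/L$. Let $\kappa$ and $\kappa_c$ be the divergences of the laws of $\sigma$ and $C_c$ from the corresponding uniform laws. Then, as $L\to\infty$ and with absolute implied constants,
\[
\sum_c\kappa_c\le\big(1+O(1/\log L)\big)\kappa+O(\sqrt L).
\]
\end{lemma}

\begin{proof}
Condition on an independent uniform ordering of the indices, and reveal their cells in this order. When $n$ indices remain, let $u_c$ be the fraction of them that lie in $C_c$. Let $\pi_c$ be the conditional probability that the next index lies in $C_c$. By the chain rule, $\kappa=\sum_n\E\,\KL(\pi\|u)$. The value $u_c$ is determined by the past of cell $c$ alone, so the chain rule and convexity give $\kappa_c\le\sum_n\E D(\pi_c,u_c)$.

Steps at which some $u_c=1$ contribute nothing. At the other steps, $\log x\le x-1$ gives
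\[
\sum_cD(\pi_c,u_c)\le\KL(\pi\|u)+e_n,\qquad
e_n:=\sum_c\frac{(\pi_c-u_c)^2}{1-u_c}\le2n .
\]
Let $\gamma=L^{-1/4}$ and $f(x)=x\log x-x+1$. The function $f(x)/(x-1)^2$ is decreasing, and $\pi_c/u_c\le1/u_c$. So for $0<u_c\le\gamma$,
\[
u_cf(\pi_c/u_c)\ge(\pi_c-u_c)^2\,\frac{\log(1/u_c)-1+u_c}{(1-u_c)^2}
\ge\big(\log(1/\gamma)-1\big)\frac{(\pi_c-u_c)^2}{1-u_c}.
\]
Hence $e_n\le\KL(\pi\|u)/(\log(1/\gamma)-1)$ whenever $\max_cu_c\le\gamma$.

Given $\sigma$, the remaining indices form a uniform $n$-set. With $k=\lfloor\gamma n\rfloor+1$, the probability that $\max_cu_c>\gamma$ is therefore at most
\[
\binom nk\sum_c(|C_c|/N)^k\le(e/\gamma)^kL^{1-k}.
\]
Each $k$ corresponds to at most $2/\gamma$ values of $n$, all below $k/\gamma$. These steps contribute at most
$4\gamma^{-2}\big(1+\sum_{k\ge2}kL(eL^{-3/4})^k\big)=O(\sqrt L)$ to $\sum_n\E e_n$.
\end{proof}

Put $r=N-Lm<L$. We regard split $t$ as a uniform ordered partition $\sigma_t$ into $L$ \emph{blocks} of size $m$ and $r$ \emph{unused} cells of size one.

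\begin{proof}[Proof of \eqref{eq:upper}]
Let $T_0=\max\{2,\lceil B/(2\eps^2)\rceil\}$ and $T'=\min\{T,T_0\}$. Below, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, at a speed depending only on $\eps$ and $B$. Let $K=-\log\PP[\Pi\ge\tau]$. After renaming $\eps$, it suffices to show that
\begin{equation}\label{eq:goal}
\min\{I_T(\tau-2\eps),B\}\le K/L+o(1).
\end{equation}
We may assume that $K\le BL$. Let $\QQ=\PP[\,\cdot\mid\Pi\ge\tau]$, so that $\KL(\QQ\|\PP)=K$. Under $\QQ$ the observations are exchangeable. Given $Z$, so are the splits, the blocks of a split, and its unused cells. Superadditivity gives
\begin{equation}\label{eq:budget}
K\ge\K(Z)+T\,\K(\sigma_1\mid Z)=\K(Z,\sigma_1)+(T-1)\,\K(\sigma_1\mid Z).
\end{equation}
For each block $C$ of $\sigma_1$, symmetry gives
\begin{equation}\label{eq:vote}
\E_\QQ[h(Z_C)\mid Z]=\E_\QQ[\Pi\mid Z]\ge\tau.
\end{equation}

\emph{Step 1: conditioning makes the data nearly i.i.d.}
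The numbers $a_i=\K(Z_{i+1}\mid Z_1,\dots,Z_i)$, $0\le i<N$, are nondecreasing by exchangeability. Their sum is at most $BL$. Let $s=\lfloor\sqrt L\rfloor$. For $L\ge4$ we have $ma_{sm}\le mBL/(N-sm)\le2B$. Hence some $j\in\{0,m,\dots,(s-1)m\}$ satisfies $m(a_{j+m}-a_j)\le2B/s$. Fix this $j$.

Under $\QQ$, let $\rho$ be the law of $(Z_1,\dots,Z_j)$. Let $Q_w\ll P$ be the law of $Z_{j+1}$ given $(Z_1,\dots,Z_j)=w$. For $k\le m$, let $\bar\mu_k$ be the law of $(Z_1,\dots,Z_{j+k})$, and let $\nu_k(dw,dz)=\rho(dw)Q_w^k(dz)$. Given $w$, each of $Z_{j+1},\dots,Z_{j+k}$ has law $Q_w$. Therefore
\begin{equation}\label{eq:pin}
\KL(\bar\mu_k\|\nu_k)=\sum_{i=0}^{k-1}(a_{j+i}-a_j)\le2B/s .
\end{equation}

\emph{Step 2: dividing the divergence among the cells.}
For each cell $C_c$ of $\sigma_1$, let $V_c$ list its observations in random order. Let $W_c$ list $j$ observations drawn without replacement from outside $C_c$. Put
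\[
b_c=\K(V_c\mid W_c)+(T'-1)\,\K(C_c\mid Z).
\]
We claim that $\sum_cb_c\le K+o(L)$.

Mark each position of $V=(V_c)_c$ independently with probability $\delta=L^{-1/4}$. The divergences in the next display are conditional on the marks. Let $V^*$ denote the marked entries, $V^*_c$ those in cell $c$, and $V^*_{-c}$ the other marked entries. Under $\PP$ the entries of $V$ are i.i.d. Superadditivity, the chain rule and Shearer's inequality give
\begin{align*}
\K(Z,\sigma_1)\ge\K(V\mid V^*)&\ge\sum_c\K(V_c\mid V^*)\\
&=\sum_c\big[\K(V_c\mid V^*_{-c})-\K(V^*_c\mid V^*_{-c})\big]\\
&\ge(1-\delta)\sum_c\K(V_c\mid V^*_{-c}).
\end{align*}
The number of marks outside cell $c$ is binomial with mean at least $m(L-1)\delta$, while $j\le m\sqrt L$. So there are at least $j$ such marks with probability $1-o(1)$, independently of the data. On this event $W_c$ can be generated by sampling from $V^*_{-c}$. Hence $\K(V_c\mid V^*_{-c})\ge(1-o(1))\K(V_c\mid W_c)$.

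The claim now follows from \eqref{eq:budget} and Lemma~\ref{le:part}, applied conditionally on $Z$. By symmetry, $b_c$ has one value $b$ on the blocks and one value $b'$ on the unused cells. Thus
\begin{equation}\label{eq:cells}
b+(r/L)\,b'\le K/L+o(1),
\end{equation}
where the second term is absent if $r=0$.

\emph{Step 3: $W_c$ carries almost no information about the choice of cell.}
In this step and the next, fix a cell of size $k\in\{1,m\}$ with $b_c\le B$, and drop the index $c$. Let $\mu$ be the $\QQ$-law of $(W,V)$. Given $\phi:\mathcal Z^j\to[0,1]$, put $\Phi_Z(C)=\E[\phi(W)\mid Z,C]$. Let $\bar\Phi_Z$ be the average of $\Phi_Z$ over all $k$-sets.

Suppose first that $C$ is uniform, and let $\mathcal J$ be the tuple of indices of $W$. Draw $n=\lfloor L/2\rfloor$ disjoint random $k$-sets $C'_1,\dots,C'_n$ outside $\mathcal J$. For a centred function $\psi$, Jensen's inequality and Fact~\ref{fa:kn} give
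\[
\Var\big(\E[\psi(C)\mid\mathcal J]\big)\le\Var\Big(\frac1n\sum_i\psi(C'_i)\Big)\le\Big(\frac1n+\frac1{L-1}\Big)\Var\psi .
\]
Conditional expectation in the opposite direction is the adjoint operator and has the same norm. So, for each $Z$, the variance of $\Phi_Z$ at a uniform set is $O(1/L)$.

Under $\QQ$ we have $\K(C\mid Z)\le B$. Chebyshev's inequality and \eqref{eq:transfer} therefore give $\E_\QQ|\Phi_Z(C)-\bar\Phi_Z|=o(1)$, uniformly in $\phi$. Since $\E_\QQ\bar\Phi_Z=\int\phi\,d\rho$, we obtain
\begin{equation}\label{eq:tv}
\|\mu_W-\rho\|_{\rm TV}=o(1).
\end{equation}
If the cell is a block, \eqref{eq:vote} also gives, uniformly in $\phi$,
\begin{equation}\label{eq:keep}
\E_\mu[(h(V)-\tau)\phi(W)]\ge\E_\QQ[(h(Z_C)-\tau)\bar\Phi_Z]-o(1)\ge-o(1).
\end{equation}

\emph{Step 4: passing to product laws.}
Replacing $C$ by a uniform set independent of $Z$ turns $\mu$ into $\bar\mu_k$. By data processing, $\KL(\mu\|\bar\mu_k)\le\K(C\mid Z)\le B$.

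Let $F=\{d\bar\mu_k/d\nu_k\le1+L^{-1/8}\}$. By \eqref{eq:pin} and Pinsker's inequality, $\bar\mu_k(F^c)=o(1)$. Then $\mu(F^c)=o(1)$ by \eqref{eq:transfer}. Put $\mu'=\mu(\cdot\mid F)$. Relations \eqref{eq:tv} and \eqref{eq:keep} remain true for $\mu'$. Inequality \eqref{eq:cond} gives
\begin{align*}
\KL(\mu'\|\mu_W\otimes P^k)&\le\K(V\mid W)+o(1),\\
\KL(\mu'\|\nu_k)&\le\KL(\mu'\|\bar\mu_k)+L^{-1/8}\le\K(C\mid Z)+o(1).
\end{align*}
Let $R_w$ be the $\mu'$-law of $V$ given $W=w$. Let $M_w$ correspond to $Q_w$ in Lemma~\ref{le:id}, with $T'$ in place of $T$, and put $\Delta(w)=\Ren_{T'/(T'-1)}(M_w\|P)$. The chain rule and that lemma yield
\begin{equation}\label{eq:cost}
\E_{\mu'}\big[k\Delta(W)+T'\,\KL(R_W\|M_W^k)\big]\le b_c+o(1).
\end{equation}
For a block, apply \eqref{eq:keep} under $\mu'$ with $\phi(w)=\mathbf 1\{R_w(h=1)<\tau-\eps\}$. This gives $\eps\,\E_{\mu'}\phi(W)\le o(1)$. So, with $\mu'$-probability $1-o(1)$,
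\[
\KL(R_W\|M_W^m)\ge D_+(\tau-\eps,p(M_W)).
\]

\emph{Step 5: conclusion.}
Put $x(w)=m\Delta(w)+T'D_+(\tau-\eps,p(M_w))$. By Step 4 and \eqref{eq:tv},
\[
\int\min\{x,B\}\,d\rho\le b+o(1),\qquad\int\min\{\Delta,B\}\,d\rho\le b'+o(1).
\]
These inequalities are trivial if $b>B$ or $b'>B$, respectively, so they hold in all cases. As $x\ge\Delta$, we have
\[
\min\{x,B\}+\frac rL\min\{\Delta,B\}\ge\min\Big\{x+\frac rL\Delta,B\Big\}\ge\min\{I_{T'}(\tau-\eps),B\}.
\]
By \eqref{eq:cells}, the right side is at most $K/L+o(1)$. This proves \eqref{eq:goal} if $T\le T_0$.

Now let $T>T_0$, and take any $M$ whose objective in $I_{T_0}(\tau-\eps)$ is below $B$. Pinsker's inequality gives $p(M)\ge\tau-2\eps$. R\'enyi divergence is nondecreasing in its order, so the objective of $M$ in $I_T(\tau-2\eps)$ is no larger. Thus \eqref{eq:goal} holds in this case too.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
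Take $M$ with finite objective $y$ in $I_T(\tau+\eps)$, and let $Q$ correspond to it in Lemma~\ref{le:id}. Take a symmetric $R$ with $R(h=1)\ge\tau+\eps$ and $\KL(R\|M^m)=D_+(\tau+\eps,p(M))$.

Define $\QQ$ as follows. Draw $\sigma_1$ uniformly. Fill its blocks with independent draws from $R$, and its unused cells with independent draws from $M$. Given the resulting $Z$, draw $\sigma_2,\dots,\sigma_T$ independently from the conditional law of $\sigma_1$ given $Z$. Then
\begin{align*}
\KL(\QQ\|\PP)&=\K(Z,\sigma_1)+(T-1)\K(\sigma_1\mid Z),\\
\K(Z,\sigma_1)&=L\,\KL(R\|P^m)+r\,\KL(M\|P),\\
\K(\sigma_1\mid Z)&\le L\,\KL(R\|Q^m)+r\,\KL(M\|Q).
\end{align*}
The last line follows from the chain rule, taking as reference data of law $Q^N$ with an independent uniform split. By Lemma~\ref{le:id}, $\KL(\QQ\|\PP)\le Ly$.

All pairs $(Z,\sigma_t)$ have the same $\QQ$-law. So the frequency within each split is an average of $L$ i.i.d.\ Bernoulli variables with mean at least $\tau+\eps$. It follows that $\E_\QQ\Pi\ge\tau+\eps$ and $\Var_\QQ\Pi\le1/(4L)$. Cantelli's inequality gives $\QQ[\Pi>\tau]\ge(1+1/(4L\eps^2))^{-1}$. Now apply \eqref{eq:transfer}.
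\end{proof}

\subsection{Proofs for Section \ref{se:black}}

\begin{proof}[Proof of Corollary \ref{co:worst}]
Taking $M=P$ and $p(P)=\theta$ shows that $J_{m,T}(\tau,\theta)\le TD(\tau,\theta)$. It also shows that we may restrict the infimum defining $J_{m,T}$ to $p(M)\ge\theta$. The functions $D_+(\cdot,u)$, $u\ge\theta$, are uniformly Lipschitz on compact subsets of $(0,1)$. So $J_{m,T}(\cdot,\theta)$ is continuous at $\tau$, uniformly in $m$.

Apply \eqref{eq:upper} to each $d\in A_{\theta,L}$, with $B=TD(\tau,\theta)$, and use $N/L\ge m$. For the converse, apply \eqref{eq:lower} to a pair $(h,P)$ that nearly attains $J_{m,T}(\tau+\eps,\theta)$. Let $L\to\infty$ and then $\eps\to0$.
\end{proof}

We need two further results from the literature.

\begin{fact}[{\cite[Section 4.2.2]{BCLM}}]\label{fa:bl}
If $C_1,\dots,C_L$ are uniformly random disjoint $m$-subsets of a finite set and $f\ge0$, then $\E\prod_\ell f(C_\ell)\le(\E f(C_1)^2)^{L/2}$.
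\end{fact}

\begin{fact}[\cite{AK} for $m=2$, \cite{Deg} for all $m$]\label{fa:ak}
Fix $m$. Among $m$-uniform hypergraphs on $n\to\infty$ vertices with edge density tending to $t$, the sum of squared degrees is asymptotically maximised by a clique or by the complement of a clique. Equivalently, the degrees divided by $\binom{n-1}{m-1}$ have variance at most $\frac1m\max\{\beta_m(t),\beta_m(1-t)\}+o(1)$.
\end{fact}

With $z=1/t$, we have $\beta_m(t)/(t(1-t))=m(z^{1/m}-1)/(z-1)$. This ratio is nondecreasing in $t$, and is below $1$ for $m\ge2$. In particular, the maximum in Fact~\ref{fa:ak} equals $\beta_m(\max\{t,1-t\})$.

Differentiation shows that $\beta_m$ is maximal at $t_m\ge1/2$ and concave on $[t_m,1]$. Also $\beta_m(t)\ge t^2\log(1/t)\ge t^2(1-t)$. Hence $v_m$ is concave on $[0,1]$ and
\begin{equation}\label{eq:v}
\tfrac12t(1-t)\le\beta_m(\max\{t,1-t\})\le v_m(t)\le t(1-t).
\end{equation}
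The last inequality is strict for $m\ge2$ and $0<t<1$.

\begin{lemma}\label{le:level}
(a) Let $h:\mathcal Z^m\to[0,1]$ be symmetric with mean $t$ under $M^m$, and let $g(z)=\int h(z,\cdot)\,dM^{m-1}$. Then $m\Var_Mg\le\beta_m(\max\{t,1-t\})$.

(b) Let $\psi$ be a $\{0,1\}$-valued function with mean $t$ on the $m$-subsets of an $n$-set, where $n\ge\ell m$ and $\ell\ge3$. For uniformly random disjoint $m$-sets $C,C'$,
\[
\E\,\psi(C)\psi(C')\ge t^2-v_m(t)/(\ell-2).
\]
\end{lemma}

\begin{proof}
(a) Sample $n$ points from $M$, and make each $m$-set an edge independently with probability $h$. As $n\to\infty$, the edge density and the variance of the normalised degrees converge in probability to $t$ and $\Var_Mg$. Apply Fact~\ref{fa:ak}.

(b) Let $h(i_1,\dots,i_m)$ be the average of $\psi$ over the $m$-sets containing $\{i_1,\dots,i_m\}$, and let $M$ be uniform. By symmetry, $g(i)=\E[\psi(C)\mid i\in C]$. If $\psi_1(C)=\sum_{i\in C}c_i$, then $g(i)-t=c_i(n-m)/(n-1)$. With $a=m/(n-m)\le1/(\ell-1)$, part (a) gives
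\[
\E\psi_1^2=\frac{n-1}{n-m}\,m\Var_Mg\le(1+a)v_m(t).
\]
By Fact~\ref{fa:kn} and \eqref{eq:v},
\[
t^2-\E\,\psi(C)\psi(C')\le(a-a^3)\E\psi_1^2+a^3t(1-t)\le(a+a^2+a^3)v_m(t)\le\frac{v_m(t)}{\ell-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Fix a covariate with $p=p_L(d)\le\theta$. Let $U$ be the average of $h(Z_C)$ over all $m$-sets $C$. For $\theta<u\le\tau$ we prove that
\begin{align}
\PP[U\ge u]&\le(p/\theta)\,e^{-(L-2)G_m(u,\theta)},\label{eq:U}\\
\PP[\Pi\ge\tau,\ U<u]&\le e^{-LD(\tau,p)-\frac{T-1}2LD(\tau,u)}.\label{eq:MC}
\end{align}

Condition on data with $U\ge u$, and draw disjoint uniform $m$-sets $C_1,\dots,C_L$. Let $m_j=\E[\prod_{i\le j}h(Z_{C_i})\mid Z]$. While $m_j>0$, put $u_j=m_{j+1}/m_j$; thus $u_0=U$. Let $U_j$ be the average of $h$ over the $m$-sets disjoint from $C_1,\dots,C_j$. Given that the first $j$ sets all select the covariate, $U_j$ has mean $u_j$. Lemma~\ref{le:level}(b) and Jensen's inequality give
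\[
u_ju_{j+1}\ge u_j^2-\frac{v_m(u_j)}{L-j-2}\qquad(j\le L-3,\ m_{j+1}>0).
\]
Let $\xi(t)=\int_0^ts\,ds/v_m(s)$, so that $\xi(1)=\infty$. This function is convex, because $v_m$ is concave and vanishes at $0$. Its tangent at $u_j$ gives $\xi(u_{j+1})\ge\xi(u_j)-1/(L-j-2)$. The same holds if $u_j=1$, since then $u_{j+1}=1$.

Put $y_*=1-e^{\xi(\theta)-\xi(u)}$. Define the decreasing function $\omega:[0,y_*]\to[\theta,u]$ by $\xi(\omega(y))=\xi(u)+\log(1-y)$. Let $j_*=\lceil(L-2)y_*\rceil\in\{1,\dots,L-2\}$. For $j<j_*$ we have
\[
\sum_{i<j}\frac1{L-2-i}\le-\log\Big(1-\frac j{L-2}\Big).
\]
By induction, $u_j\ge\omega(j/(L-2))>\theta$ for all $j<j_*$. Therefore
\[
\log\frac{m_{j_*}}{\theta^{j_*}}\ge(L-2)\int_0^{y_*}\log\frac{\omega(y)}\theta\,dy
=(L-2)\int_\theta^u\big(1-e^{\xi(s)-\xi(u)}\big)\frac{ds}s .
\]
The right side is $(L-2)G_m(u,\theta)$. Unconditionally $\E m_{j_*}=p^{j_*}$, so Markov's inequality gives \eqref{eq:U}.

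Next, condition $\PP$ on the event in \eqref{eq:MC}, assumed to have probability $e^{-K}>0$, and call the result $\QQ$. Relations \eqref{eq:budget} and \eqref{eq:vote} hold as before. The $L$ votes of the first split are i.i.d.\ Bernoulli$(p)$ under $\PP$, and each has mean at least $\tau$ under $\QQ$. Hence $\K(Z,\sigma_1)\ge LD(\tau,p)$. The variational formula for $\KL$ and Fact~\ref{fa:bl} with $f=e^{\lambda h}$ give
\[
\K(\sigma_1\mid Z)\ge\sup_{\lambda\ge0}\Big\{\lambda L\tau-\frac L2\log(1-u+ue^{2\lambda})\Big\}=\frac L2D(\tau,u).
\]
Together with \eqref{eq:budget}, this proves \eqref{eq:MC}.

Summing \eqref{eq:U} and \eqref{eq:MC} over $A_{\theta,L}$ gives the first assertion. For the second we use, as in \cite{BDB}, that $e^{-LD(\tau,p)}/p$ is nondecreasing for $p\le\tau-1/L$. Finally, replacing $v_m(t)$ by $t(1-t)$ in the definition of $G_m(u,\theta)$ gives exactly $D(u,\theta)$. So the last assertion follows from \eqref{eq:v}.
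\end{proof}

\begin{lemma}\label{le:root}
Let $h:\mathcal Z^m\to[0,1]$ be symmetric, and put $\Gamma(M)=p(M)^{1/m}$. If $1/2\le p(P)<p(M)$, then
\[
\Ren_\alpha(M\|P)\ge\Ren_\alpha\big({\rm Ber}(\Gamma(M))\,\|\,{\rm Ber}(\Gamma(P))\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal Z$ is finite and $P$ has full support. To see this, replace $dM/dP$ and $h$ by their conditional expectations on finite partitions, under $P$ and $P^m$. This preserves $p(P)$ and does not increase the divergence. Along an increasing generating sequence of partitions, the resulting values of $p(M)$ converge to the original one.

Put $q_0=\Gamma(P)$, $f=dM/dP$ and
\[
\Psi(q)=q^\alpha q_0^{1-\alpha}+(1-q)^\alpha(1-q_0)^{1-\alpha}.
\]
At a law $M$ with $q=\Gamma(M)\ge q_0$, the gradient of $\Gamma$ is $\gamma=q^{1-m}g\ge0$. Lemma~\ref{le:level}(a) gives
\begin{equation}\label{eq:grad}
\E_M\gamma=q,\qquad\E_M\gamma^2\le q.
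\end{equation}
Suppose, for a contradiction, that
\[
\kappa:=\inf_{\Gamma(M)>q_0}\frac{\E_Pf^\alpha-1}{\Psi(\Gamma(M))-1}<1,
\]
and take a convergent minimising sequence.

If $\Gamma\to q_0$ along it, the numerator tends to $0$, so $M\to P$. Put $\chi^2=\Var_Pf$. The numerator is asymptotic to $\binom\alpha2\chi^2$, and the denominator to $\binom\alpha2(q-q_0)^2/(q_0(1-q_0))$. By \eqref{eq:grad} at $P$ and Cauchy--Schwarz, $(q-q_0)^2\le(1+o(1))q_0(1-q_0)\chi^2$. This contradicts $\kappa<1$.

The infimum is thus attained at some $M$ with $q>q_0$, and $\kappa>0$. If $q=1$, the support of $M$ has $P$-measure at most $q_0$. H\"older's inequality then gives $\E_Pf^\alpha\ge\Psi(1)$, again a contradiction. So $q_0<q<1$.

Let $s_1=(q/q_0)^{\alpha-1}$ and $s_0=((1-q)/(1-q_0))^{\alpha-1}$. The law $M$ locally minimises $\E_Pf^\alpha-\kappa\Psi(\Gamma(M))$ on the simplex. Hence, for some constant $a$,
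\[
f^{\alpha-1}\ge a+\kappa(s_1-s_0)\gamma,\qquad\text{with equality where }f>0.
\]
Integrate against $M$, and use $\E_Pf^\alpha=1-\kappa+\kappa\Psi(q)$ and $\Psi(q)=qs_1+(1-q)s_0$. This gives $a=1-\kappa+\kappa s_0>0$. So $f>0$ everywhere, and
\[
1=\E_Mf^{-1}=\E_M\varphi(\gamma),\qquad\varphi(y)=\big(a+\kappa(s_1-s_0)y\big)^{-1/(\alpha-1)}.
\]
On $[0,\infty)$ we have $\varphi''>0$ and $\varphi'''<0$. So $\varphi$ lies below the convex quadratic that agrees with it at $0$ and is tangent to it at $1$. By \eqref{eq:grad}, $\E_M\varphi(\gamma)\le q\varphi(1)+(1-q)\varphi(0)$. Strict convexity gives $\varphi(i)<1-\kappa+\kappa s_i^{-1/(\alpha-1)}$ for $i=0,1$. Hence
\[
1<1-\kappa+\kappa\big(q_0+(1-q_0)\big)=1,
\]
which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:worst}]
(i) For the upper bound, take $h(z)=z_1\cdots z_m$ on $\{0,1\}^m$, with $P={\rm Ber}(\theta^{1/m})$ and $M={\rm Ber}(u^{1/m})$.

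For the lower bound, take any $h,P,M$ with $p(P)\le\theta$, and let $u$ be the point of $[\theta,\tau]$ nearest to $p(M)$. Then $D_+(\tau,p(M))\ge D(\tau,u)$, which suffices if $u=\theta$. Otherwise choose $\eta\in[0,1)$ so that $h+\eta(1-h)$ has mean $\theta$ under $P^m$. Its mean under $M^m$ is at least $u$. Apply Lemma~\ref{le:root} to this kernel, and note that $\Psi$ increases on $[q_0,1]$.

(ii) We use \eqref{eq:RQ}. For the upper bound, let $h=\mathbf 1\{\sum_iz_i\ge k\}$ on $\{0,1\}^m$, and let $P$ be the Bernoulli law with $p(P)=\theta$. Take $Q={\rm Ber}(k\tau/m)$ and
\[
R=\tau P^m(\cdot\mid h=1)+(1-\tau)P^m(\cdot\mid h=0).
\]
Then $\KL(R\|P^m)=D(\tau,\theta)$. As $\theta\to0$, the law $R$ tends to the law with mass $1-\tau$ at the zero vector and mass $\tau$ spread evenly over the vectors with $k$ ones. So $\KL(R\|Q^m)$ tends to the $k$-th term in the definition of $c_m(\tau)$. For $m\ge2$ this term is positive, because $Q^m$ has full support and the limit of $R$ does not.

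For the lower bound, let $\theta\to0$ along a sequence, and take $(h,P,R,Q)$ within $o(1)$ of the infimum. Since $\KL(R\|P^m)\ge D(\tau,\theta)$, it suffices to show that $\liminf\KL(R\|Q^m)\ge c_m(\tau)$. Put $x=\log(1/\theta)$. The upper bound implies that
\[
\KL(R\|Q^m)=O(1),\qquad\KL(R\|P^m)\le\tau x+O(1).
\]
Let $Y=\log(dR/dP^m)-xh$. Then $\E_Re^{-Y}\le\E_{P^m}e^{xh}\le2$, and $\E_RY\le O(1)-x(R(h=1)-\tau)$. It follows that $\E_R|Y|=O(1)$ and $R(h=1)\to\tau$. Likewise, $\E_R|\log(dR/dQ^m)|=O(1)$.

With $w=x^{-1}\log(dQ/dP)$, we conclude that $\sum_iw(z_i)-h(z)\to0$ in $R$-probability. For $\eta>0$ we have $Q(w<-\eta)\le e^{-\eta x}$, so \eqref{eq:transfer} gives $R(\min_iw(z_i)<-\eta)\to0$. We may therefore clip $w$ to $[0,1]$ and keep the convergence in probability.

Pass to a subsequence that attains the lower limit and along which the images of $R$ and $Q$ under $w$ converge weakly, to $R_*$ and $Q_*$. Under $R_*$, the sum $\Sigma$ of the coordinates equals $1$ with probability $\tau$ and $0$ otherwise. Put $q=Q_*((0,1])$. Data processing and lower semicontinuity give
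\[
\liminf\KL(R\|Q^m)\ge\KL(R_*\|Q_*^m)\ge(1-\tau)\log\frac{1-\tau}{(1-q)^m}+\tau\log\frac\tau{Q_*^m(\Sigma=1)}.
\]
In particular $0<q<1$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ from $Q_*$ conditioned on $(0,1]$. The events $\{\zeta_1+\dots+\zeta_k=1\}$, $k\ge1$, are disjoint. Conditioning on the number of positive coordinates therefore gives
\[
Q_*^m(\Sigma=1)\le\max_{1\le k\le m}\binom mkq^k(1-q)^{m-k}.
\]
For each $k$, the resulting lower bound is smallest at $q=k\tau/m$. There it equals the $k$-th term in the definition of $c_m(\tau)$.
\end{proof}

\end{document}
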